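# Learning uncertain hard interventions without learning the network: linear Gaussian models with feedback and hidden confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for locating the unknown targets of an intervention usually require a sparse, acyclic or fully measured causal network. We show that none of these properties is needed in linear Gaussian models with hard interventions on measured variables. Regress one variable on all the others in the treated population. If it is not a target, this regression has the same mean squared error in the untreated population. If it is a target, the two errors differ for all but at most one value of its intervention variance.

Our main theorem gives a polynomial-time procedure that, with high probability, recovers $s$ targets among $q$ variables exactly from $\mathrm{poly}(s)\log q$ treated and untreated observations. It assumes that variances are bounded above and below, that no target is almost a linear function of the other variables, and that the intervention variances are independent draws from bounded densities. The network may be dense, cyclic, confounded and unfaithful. For worst-case intervention variances, order $\sqrt q$ observations are necessary even with one target.

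Untreated data are not needed if every pair of variables is spared by at least two interventions. For well-conditioned networks, random intervention variances and a fixed number of datasets, $\mathrm{poly}(s)\log^2 q$ observations then suffice, with a running time that is not polynomial in $s$.

*Keywords:* Cyclic structural equation model; Hidden confounding; Interventional data; Smoothed analysis; Target discovery.

## 1 Introduction

### 1.1 Motivation and framework

A drug acts directly on a few genes, and its effect then spreads to many others. Target discovery is the task of separating the first group from the second. Castelletti and Peluso (2022) formulate it as joint inference on a Gaussian Directed Acyclic Graph (DAG) and on the targets of several hard interventions. Each intervention replaces its targets with independent zero-mean noise of unknown variance, and no dataset has to be untreated. Their asymptotic results concern the targets given the graph, and the graph given the targets.

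Their study of antiepileptic therapies shows what a complete theory has to cover. About 13,000 genes are measured on small groups of patients, and 100 genes are selected for analysis. The discarded genes become hidden confounders of the retained ones. Gene regulation also involves feedback. The retained network therefore has no reason to be a sparse DAG with independent errors, and there may be far too few patients to estimate it.

We ask whether the targets can be found even when the network cannot. We keep the linear Gaussian equations and the interventions of Castelletti and Peluso (2022), and allow any pattern of direct effects and of error correlations. Their model treats the intervention variances as independent random variables. This feature turns out to make the difference between logarithmic and polynomial sample sizes.

### 1.2 Related works

Most joint methods for graphs and unknown targets assume a DAG without confounding. Examples are Eaton and Murphy (2007), Squires et al. (2020), Gamella et al. (2022), Mascaro and Castelletti (2023) and, for Gaussian hard interventions, the exact mixed-integer method of Xu et al. (2026). Lee et al. (2026) obtain finite-sample guarantees for a latent linear DAG from logarithmically many unknown interventions.

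The closest sample-size result is by Varıcı et al. (2021), who estimate targets directly from differences of precision matrices. They need order $d^4\log q$ observations, where $d$ bounds the degree of the targets. They assume an unconfounded DAG, a form of faithfulness and an incoherence condition, and their worst-case running time is exponential.

With hidden variables, Jaber et al. (2020), Varıcı et al. (2022) and Yang et al. (2024) obtain equivalence classes or supersets of the targets. Rahman et al. (2026) illustrate that one confounded edge already makes conditional invariance tests ambiguous. These works, like Varıcı et al. (2021), allow soft interventions, which we do not.

For linear models with both cycles and confounders, Hyttinen et al. (2012) characterize identifiability when the targets are known. Rothenhäusler et al. (2015) handle unknown additive shifts in at least three environments by estimating the whole network. Schkoda and Janzing (2026) apply the *untreated* precision matrix to a perturbed observation, an idea related to the network filtering of Cosgrove et al. (2008). This gives a short list that can include parents of the targets and nodes linked to them by confounding. We go in the opposite direction and apply the *treated* precision matrix to untreated data. The resulting identity is an instance of the invariance principle (Peters et al., 2016), but it needs no search over conditioning sets.

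We know of no earlier guarantee of exact target recovery, with a sample size logarithmic in $q$, for dense networks with cycles and confounders.

### 1.3 Contribution and structure of the paper

All results concern linear Gaussian models with hard interventions on measured nodes. There are three contributions.

1. We identify the targets in every such network, for almost all intervention variances, as the smallest family compatible with the data. This needs either an untreated dataset or the restriction to families that spare every pair of nodes twice (Theorem 3.2).
2. Under bounds on the covariances and with random intervention variances, we recover sparse targets exactly from a number of observations that is logarithmic in $q$. In one of our two settings without untreated data, the dependence is $\log^2q$. This is the main result (Theorem 4.1).
3. We show that the randomness cannot simply be dropped (Proposition 4.3). With untreated data and bounded spectra, it can be replaced by a lower bound on the strength of the interventions (Proposition 4.2).

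Section 2 introduces the model. Section 3 treats identification and Section 4 estimation. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 Model formulation

### 2.1 Linear networks and interventions

Let $V=\{1,\dots,q\}$, with $q\ge2$. Before any intervention,

$$AX=\varepsilon,\qquad A=\mathrm{Id}-B,\qquad \varepsilon\sim\mathcal N_q(0,\Psi). \tag{1}$$

The matrix $B$ of direct effects has zero diagonal and may contain cycles. The matrix $\Psi$ is positive definite, and its off-diagonal entries represent confounding. We assume that all principal submatrices of $A$ are invertible, so that every intervention has a unique solution. Eliminating unmeasured nodes that are never targeted gives another model of this form (Hyttinen et al., 2012).

An intervention with target $I\subseteq V$ keeps the equations in $S=V\setminus I$ and sets $X_j=U_j\sim\mathcal N(0,\phi_j)$ for $j\in I$. The $U_j$ are independent of each other and of $\varepsilon$. Both before and after the intervention,

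$$X_S=MX_I+r,\qquad M=-A_{SS}^{-1}A_{SI},\qquad r=A_{SS}^{-1}\varepsilon_S. \tag{2}$$

The law of $r$ is the same in the two regimes. After the intervention, $r$ is independent of $X_I$.

### 2.2 Datasets and families of targets

We observe $K$ independent datasets of $n$ i.i.d. observations each. Dataset $k$ has unknown target $I_k$, unknown variances $\phi_j^{(k)}$ and covariance $\Sigma_k$. The untreated covariance is $\Sigma_0$. A further dataset known to come from $\Sigma_0$, when available, is called a *reference* dataset.

A family $\mathcal I'=(I'_1,\dots,I'_K)$ is an *explanation* if some model with these targets produces the covariances of all available datasets. It *contains* the true family $\mathcal I$ if $I_k'\supseteq I_k$ for all $k$. A family is *redundant* if every pair of nodes is disjoint from at least two of its $K$ targets.

For example, four disjoint targets form a redundant family, even if they cover $V$. This is the design of the *Diffuse* scenario in Castelletti and Peluso (2022).

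### 2.3 The transfer matrix

For $W\subseteq V$ and a symmetric matrix $\Gamma$ indexed by $W$, define

$$\Omega_k^W=(\Sigma_{k,WW})^{-1},\qquad N_k^W(\Gamma)=\Omega_k^W\,\Gamma\,\Omega_k^W-\Omega_k^W .$$

We call $N_k^W=N_k^W(\Sigma_{0,WW})$ the *transfer matrix*. To interpret it, fit the regression of $X_j$ on $X_{W\setminus j}$ in population $k$. Let $\mathrm{MSE}_k$ and $\mathrm{MSE}_0$ be the mean squared errors of this fixed predictor in populations $k$ and $0$. Then

$$N^W_{k,jj}/\Omega^W_{k,jj}=\mathrm{MSE}_0/\mathrm{MSE}_k-1 .$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|\cdot|$ for the Euclidean norm of a vector, and $e_j$ for the coordinate vectors. A hat indicates that covariances are replaced by estimates. The letter $C$ denotes absolute constants.

### 2.4 Assumptions for estimation

Proposition 3.1 and Theorem 3.2 need no further assumptions. The other results use some of the following, for a constant $L\ge2$.

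**(A1)** The network and the targets are fixed. The variances $\phi_j^{(k)}$ are drawn independently, each from a density bounded by $L$.

**(A2)** The diagonal entries of $\Sigma_0,\dots,\Sigma_K$ lie in $[1/L,L]$, and $(\Sigma_k^{-1})_{jj}\le L$ for $j\in I_k$.

**(A3)** The eigenvalues of $\Sigma_0,\dots,\Sigma_K$ lie in $[1/L,L]$. Moreover $\|A\|\le L$, and $\|A_{SS}^{-1}\|\le L$ for all $S\subseteq V$.

Under (A1), the other two conditions are understood to hold almost surely. The second part of (A2) says that each target has conditional variance at least $1/L$ given the other nodes. The non-targets may be arbitrarily collinear.

Condition (A3) implies (A2). It holds, with $L$ independent of $q$, if $\|B\|$ is bounded by a constant below one and the eigenvalues of $\Psi$ and the $\phi_j^{(k)}$ are bounded away from zero and infinity. None of the three conditions limits the number of edges.

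## 3 Theoretical properties of target and graph learning

We begin with a single intervention. For $j\in I_k$, let $\rho_j$ be the multiple correlation of $X_j$ with $X_{V\setminus j}$ in population $k$, and put

$$\gamma_j=\tfrac12\big|\log(\Sigma_{0,jj}/\phi_j^{(k)})\big|-\operatorname{artanh}\rho_j .$$

**Proposition 3.1.** *Let $I_k\subseteq W\subseteq V$.*

*(i) $N^W_{k,uv}=0$ for all $u,v\in W\setminus I_k$.*

*(ii) For $j\in I_k$ and $\phi=\phi_j^{(k)}$,*

$$N^W_{k,jj}=\Sigma_{0,jj}/\phi^2-b/\phi,$$

*where $b$ depends on $(B,\Psi,I_k,W,j)$ but on no intervention variance.*

*(iii) If also $\gamma_j>0$, then $|N^W_{k,jj}|\ge2\gamma_j\,\Sigma_{0,jj}^{1/2}\,\phi^{-3/2}$.*

*(iv) For arbitrary positive definite $\Sigma_0$ and $\Sigma_1$, a set $I$ is an explanation if and only if $\Sigma_{1,II}$ is diagonal and $N^V_{1,uv}=0$ for all $u,v\notin I$.*

*Proof.* Section S1.

Parts (i)–(iii) hold on every set $W$ that contains the targets. A screening step may therefore discard any non-targets, whatever confounding this creates.

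The threshold $\gamma_j>0$ is sharp. For $0<\rho<1$, take

$$\Sigma_1=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad \Sigma_0=\Sigma_1+t\,\Sigma_1\begin{pmatrix}0&1\\1&0\end{pmatrix}\Sigma_1,\qquad -\frac1{1+\rho}<t<\frac1{1-\rho}.$$

Both matrices are positive definite, and the transfer matrix has zero diagonal. By (iv), $\{1\}$ and $\{2\}$ are both explanations. As $t$ varies, $\Sigma_{0,11}=1+2t\rho$ takes every value for which $\gamma_1<0$.

For several interventions, recall the *pair condition* of Hyttinen et al. (2012): for all $i\ne u$, some $I_k$ contains $i$ but not $u$.

**Theorem 3.2.** *Fix any $B$, $\Psi$ and $\mathcal I$.*

*(i) Suppose that a reference dataset is available. If each $\phi_j^{(k)}$ avoids one exceptional value, then $I_k=\{j:N^V_{k,jj}\ne0\}$ and every explanation contains $\mathcal I$.*

*(ii) Suppose that there is no reference dataset and that $\mathcal I$ is redundant. For Lebesgue-almost all intervention variances, every redundant explanation contains $\mathcal I$. Moreover, $\mathcal I$ and $\Sigma_1,\dots,\Sigma_K$ determine $\Sigma_0$.*

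*(iii) In either case, if $\mathcal I$ satisfies the pair condition, then $\mathcal I$ and the available covariances determine $B$ and $\Psi$.*

*Proof.* Section S2.

The network need not be generic, so exact cancellations of paths are allowed. Larger explanations cannot be excluded, because replacing an exogenous node by noise of the same variance changes nothing. In (ii), sparing each pair only once is not enough. For the DAG $1\to2$, the families $(\emptyset,\{1\})$ and $(\{1\},\emptyset)$ explain the same data.

The theorem also bounds the cost of not knowing the targets. With known targets, the pair condition is necessary to identify the unrestricted model (Hyttinen et al., 2012). It requires $m(q)=\min\{m:\binom m{\lfloor m/2\rfloor}\ge q\}$ datasets (Spencer, 1970).

Now take $K=m(q)+2$, and spare each node in a different set of $\lceil K/2\rceil+1$ datasets. There are at least $q$ such sets, any two share at least two elements, and none contains another. The family is therefore redundant and satisfies the pair condition. In the sense of Theorem 3.2, unknown targets cost at most two extra datasets.

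When the targets overlap little, $\Sigma_0$ can be computed before any target is known. Let $\bar\Omega=K^{-1}\sum_k\hat\Omega_k^W$ and $\Gamma_0=0$, and iterate

$$\Gamma_{m+1}=\Gamma_m-\bar\Omega^{-1}\,\operatorname{med}_k\{\hat N_k^W(\Gamma_m)\}\,\bar\Omega^{-1}, \tag{3}$$

where the median over $k=1,\dots,K$ is taken entry by entry.

**Proposition 3.3.** *Assume (A3), and suppose that each node belongs to at most $pK$ targets, with $p\le10^{-6}L^{-20}$. Let $W\supseteq\bigcup_kI_k$. If $\|\hat\Sigma_{k,WW}-\Sigma_{k,WW}\|_F\le\xi\le(100L^5)^{-1}$ for $k=1,\dots,K$, then*

$$\|\Gamma_m-\Sigma_{0,WW}\|_F\le16L^5|W|^{1/2}\,2^{-m}+128L^6\xi .$$

*Proof.* Section S3.

The overlap constant is very conservative and requires many datasets. It does not depend on $q$ or on the sizes of the targets.

## 4 Estimation scheme and finite-sample inference

When $n\ll q$, dense precision matrices cannot be estimated, so we first reduce the problem to $O(s)$ nodes per dataset. The procedure is given $L$, a bound $s\ge1$ on the sizes of the targets, and an error probability $\beta\in(0,1)$. Set

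$$Q=\frac{KsL}{\beta},\qquad \theta=\frac1{400sL^3},\qquad \alpha=\frac{\beta}{5KsL},\qquad \Lambda=\frac{4\pi sL^2}{\theta\alpha}.$$

Split each dataset into a first batch of $n_1=\lceil Q^{C_1}\log q\rceil$ observations and a second batch containing the rest. Here $C_1$ is a large absolute constant. Steps 1 and 2 use the sample covariances of the first batches, and Step 3 those of the second batches.

**Step 1 (candidates).** For each $k$, choose any other dataset $l$, possibly the reference. Call a node $u$ a candidate for dataset $k$ if the following linear program is feasible in $y\in\mathbb R^q$:

$$|y|_1\le\Lambda,\qquad \big|(\hat\Sigma_k-\hat\Sigma_l)y-\hat\Sigma_ke_u\big|_\infty\le2\theta. \tag{4}$$

**Step 2 (reduction).** Select candidates one at a time. A candidate may be selected if its residual variance under $\hat\Sigma_k$, given the nodes already selected, is at least $1/(2L)$. Stop when none qualifies or when $8s$ have been selected. Let $W_k$ consist of the selected nodes whose residual variance, given all the other selected nodes, is at least $1/(2L)$. Put $W=\bigcup_kW_k$.

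**Step 3 (decision).** There are three versions. Each uses a threshold $\delta$ specified in Section S5.

*(a) With a reference.* Return $\hat I_k=\{j\in W_k:|\hat N^{W_k}_{k,jj}|>\delta\}$.

*(b) By cross-validation.* Consider each family $\mathcal I'$ of subsets of $W$ of size at most $s$, and write $S_l'=W\setminus I_l'$. For each $k$, let $\Gamma^{(k)}$ be the symmetric matrix of least Frobenius norm among those minimizing

$$\sum_{l\ne k}\big\|\hat N_l^W(\Gamma)_{S_l'S_l'}\big\|_F^2 . \tag{5}$$

Accept $\mathcal I'$ if, for all $k$, the eigenvalues of $\Gamma^{(k)}$ lie in $[1/(2L),2L]$ and $|\hat N_k^W(\Gamma^{(k)})_{jj}|\le\delta$ for all $j\in S_k'$. Return an accepted family of smallest total size.

*(c) By medians.* Run (3) for $m=\lceil C\log(Q/\delta)\rceil$ steps. Return $\hat I_k=\{j\in W:|\hat N_k^W(\Gamma_m)_{jj}|>\delta\}$.

**Theorem 4.1.** *Assume (A1) and $|I_k|\le s$ for all $k$. In each of the following cases, the corresponding version of the procedure returns $\hat I_k=I_k$ for all $k$, with probability at least $1-\beta$ over the intervention variances and the data.*

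*(a) A reference dataset is available, (A2) holds, and $n\ge Q^C\log q$.*

*(b) There is no reference dataset, (A3) holds, $\mathcal I$ is redundant, and $n\ge Q^{CK}\log^2q$.*

*(c) There is no reference dataset, $K\ge2$, (A3) holds, each node belongs to at most $10^{-6}L^{-20}K$ targets, and $n\ge Q^C\log q$.*

*Versions (a) and (c) run in time polynomial in $n$, $q$ and $Q$. Version (b) in addition examines at most $(8Ks+1)^{Ks}$ families.*

*Proof.* Sections S4 and S5.

For fixed $K$, $L$ and $\beta$, case (a) needs $\mathrm{poly}(s)\log q$ observations, although the network has order $q^2$ parameters and need not be identifiable. Case (b) covers four treated datasets with disjoint targets.

The factor $\log q$ in (a) is necessary. Take $B=0$, $\Psi=\mathrm{Id}$ and one uniformly located target whose variance is uniform on $[1,2]$. The mutual information between the target and the data is at most $n/2$, so Fano's inequality requires $n$ of order $\log q$.

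The proof rests on two ideas. First, $\Sigma_k-\Sigma_l$ has rank at most $4s$, and a random intervention variance places the target's column of $\Sigma_k$ stably in its range. This is why Steps 1 and 2 work. Second, the exceptional variance in Proposition 3.1(ii) depends on $W$, which is chosen from the data. We keep the first batch small enough that $W$ cannot track the true variances closely.

Program (4) resembles the Dantzig selector (Candès and Tao, 2007) and its causal version (Rothenhäusler et al., 2019). Assumption (A1) makes the theorem a smoothed analysis in the sense of Spielman and Teng (2004), in which at most $Ks$ numbers are random.

Strong interventions allow a simpler procedure and a much better dependence on $s$.

**Proposition 4.2.** *Let $K=1$ and $|I_1|\le s$, with a reference dataset and fixed intervention variances. Suppose that $\Sigma_0$ and $\Sigma_1$ have eigenvalues in $[1/L,L]$, and that $\gamma_j\ge\gamma$ for all $j\in I_1$, where $0<\gamma\le1$. From one half of the data compute $W=\{u:|\hat\Sigma_{1,uu}-\hat\Sigma_{0,uu}|\ge\gamma/L\}$. From the other half compute $\hat I=\{j\in W:|\hat N^W_{1,jj}|>\gamma/L^2\}$. Then $\hat I=I_1$ with probability at least $1-\beta$, provided that*

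$$n\ge(L/\gamma)^C\{s+\log(q/\beta)\}.$$

*Proof.* Section S6.

If the variances are neither random nor strong, logarithmic sample sizes are impossible.

**Proposition 4.3.** *For each $q\ge3$ there is a class of unconfounded DAG models, with $K=1$ and a reference dataset, that has the following properties. Every model satisfies (A3) with an absolute constant $L$. Every model has a single target $j$, with $\phi_j=1$, $\Sigma_{0,jj}=4/3$ and $N^V_{1,jj}=1/3$. If $n=o(\sqrt q)$, every estimator of the target has worst-case error probability at least $1/2-o(1)$ on the class.*

*Proof.* Section S7.

In this class the target is identified with a constant margin, but the evidence is spread thinly over all the nodes. If $\phi_j$ is instead uniform on $[1/2,3/2]$, Theorem 4.1(a) finds the target in the same networks from $O(\log q)$ observations.

## 5 Discussion

In linear Gaussian models with hard interventions, target discovery is much easier than structure learning. Under the conditions of Theorem 4.1, its cost is governed by the number of targets and grows only logarithmically, or polylogarithmically, with the size of the system. The results also give a basis for analysing a preselected set of genes. If the selection retains the targets, the transfer matrix still vanishes on all non-targets.

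The restrictions matter. Identity (2) uses linearity, and the independence of $r$ and $X_I$ uses the complete removal of the targets' inputs. A soft intervention, or an intervention on an unmeasured node, can make the transfer matrix nonzero at non-targets. Our sample-size bounds concern the targets only, while the result on the full network is an identification result.

The exponents in Theorem 4.1 are large and have not been optimized, and we have not studied the procedure numerically. The optimal dependence on $s$ remains open. So does the existence of a polynomial-time algorithm in case (b).

## Supplementary Material

### S1 Proof of Proposition 3.1

Drop the index $k$ and restrict (2) to $W$, so that $S=W\setminus I$. Let $R=\mathrm{Cov}(r)$, and let $F=(-M,\mathrm{Id})$, so that $FX_W=r$. After the intervention, $X_I$ and $r$ are independent. Hence

$$\Omega=\sum_{j\in I}\phi_j^{-1}e_je_j^\top+F^\top R^{-1}F, \tag{6}$$

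where $F$ and $R$ do not involve the intervention variances. In both regimes,

$$(\Omega X_W)_S=R^{-1}r,\qquad (\Omega X_W)_j=X_j/\phi_j-z_j\quad(j\in I),$$

with $z_j=M_{\cdot j}^\top R^{-1}r$.

The matrix $N^W$ is the covariance of $\Omega X_W$ before the intervention minus its covariance afterwards. The law of $r$ does not change, which proves (i).

Let $c_j$ be the untreated covariance of $X_j$ and $z_j$. Their treated covariance is zero, so

$$N^W_{jj}=(\Sigma_{0,jj}-\phi_j)/\phi_j^2-2c_j/\phi_j .$$

This proves (ii), with $b=1+2c_j$.

For (iii), put $x=(\Sigma_{0,jj}/\phi_j)^{1/2}$ and $\zeta=\operatorname{artanh}\rho_j$. Removing predictors cannot increase a multiple correlation, so (6) gives

$$\phi_j\mathrm{Var}(z_j)=\phi_j\Omega_{jj}-1\le\rho_j^2/(1-\rho_j^2)=\sinh^2\zeta .$$

By the Cauchy–Schwarz inequality, $|c_j|\le x\sinh\zeta$. Therefore

$$\phi_j|N^W_{jj}|\ge|x^2-1|-2x\sinh\zeta=2x\,(\sinh|\log x|-\sinh\zeta)\ge2x\gamma_j .$$

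In (iv), necessity follows from (i) and the independence of the $U_j$. For sufficiency, let $M=\Sigma_{1,SI}\Sigma_{1,II}^{-1}$, $F=(-M,\mathrm{Id})$ and $R=F\Sigma_1F^\top$. The rows of $\Sigma_1^{-1}$ indexed by $S$ form the matrix $R^{-1}F$, so the hypothesis says that $F\Sigma_0F^\top=R$. Take $B_{SI}=M$ and all other entries of $B$ equal to zero. Take $\Psi=A\Sigma_0A^\top$ and $\phi_j=\Sigma_{1,jj}$. All principal minors of $A$ equal one, and $\Psi_{SS}=R$. This model produces $\Sigma_0$ and $\Sigma_1$. ∎

We record three facts for later use.

**Fact 1.** Let $j\in I_k\subseteq W$ and fix $\Gamma$. By (6), $N_k^W(\Gamma)_{jj}$ is a quadratic polynomial in $1/\phi_j^{(k)}$ with leading coefficient $\Gamma_{jj}$. It involves no other intervention variance.

**Fact 2.** Let $I=I_k$ and $\Phi=\mathrm{diag}(\phi_j^{(k)})_{j\in I}$. Let $T$ be the $q\times|I|$ matrix with $T_{I\cdot}=\mathrm{Id}$ and $T_{S\cdot}=M$. If $X$ is untreated, then by (2) the vector $X+T(U-X_I)$ has the treated law. Thus

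$$\Sigma_k-\Sigma_0=T(\Phi+\Sigma_{0,II})T^\top-T\,\Sigma_{0,I\cdot}-\Sigma_{0,\cdot I}\,T^\top . \tag{7}$$

The range of this difference lies in the span of the columns of $T$ and $\Sigma_{0,\cdot I}$. That space has dimension at most $2|I|$ and does not depend on $\Phi$. Also, $\Sigma_ke_j=\phi_j^{(k)}T_{\cdot j}$ for $j\in I$.

**Fact 3.** Let $\mu\ge1$, $\Sigma\succeq\mu^{-1}\mathrm{Id}$ and $\|\Gamma\|\le\mu$. Perturb $\Sigma$ and $\Gamma$ by symmetric matrices of norm at most $\xi\le1/(2\mu)$. The new inverse has norm at most $2\mu$ and differs from $\Sigma^{-1}$ by at most $2\mu^2\xi$. Hence $\Sigma^{-1}\Gamma\Sigma^{-1}-\Sigma^{-1}$ changes by at most $12\mu^4\xi$ in norm.

### S2 Proof of Theorem 3.2

Proposition 3.1(i)–(ii) gives the formula for $I_k$ in part (i). Applying Proposition 3.1(i) to any competing model shows that its targets contain this set.

For the other parts, define $\mathcal L_k=\{w:(\Sigma_kw)_{I_k}=0\}$. This space depends only on $\Sigma_k$ and $I_k$, and has dimension $q-|I_k|$. For $u\notin I_k$, the variable $A_{u\cdot}X=\varepsilon_u$ is uncorrelated with $X_{I_k}$ in population $k$. So the rows $A_{u\cdot}$ with $u\notin I_k$ form a basis of $\mathcal L_k$. The bilinear forms $\Sigma_0$ and $\Sigma_k$ agree on $\mathcal L_k$, since both take the values $\Psi_{uv}$ on this basis.

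*Claim.* Suppose that two models have the same targets and covariances on a collection of datasets, and that each pair of nodes is spared by one of these datasets. Then they have the same untreated covariance.

Indeed, the difference $H$ of their untreated covariances vanishes as a form on each $\mathcal L_k$ in the collection. Taking $A$ from the first model, we get $A_{u\cdot}HA_{v\cdot}^\top=0$ for all $u,v$. Hence $H=0$. This proves the claim and the last statement of (ii).

Now fix a redundant family $\mathcal I'$ and suppose that $j\in I_k\setminus I_k'$. Fix all true intervention variances except $\phi=\phi_j^{(k)}$. The matrices $\Sigma_l$ with $l\ne k$ do not depend on $\phi$, and the targets $I_l'$ with $l\ne k$ still spare every pair. By the claim, all models with targets $\mathcal I'$ that produce these matrices have the same untreated covariance $\Gamma\succ0$, and $\Gamma$ does not depend on $\phi$.

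If one of these models also produces $\Sigma_k$, then $N_k^V(\Gamma)_{jj}=0$ by Proposition 3.1(i). By Fact 1, this happens for at most two values of $\phi$. The set of variances for which $\mathcal I'$ is an explanation is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. There are finitely many families, so (ii) follows.

For (iii), let $A'$ belong to a second model with the same targets and covariances. Given $i\ne u$, choose $k$ with $i\in I_k$ and $u\notin I_k$. The row $A'_{u\cdot}$ lies in $\mathcal L_k$, so it is a combination of rows of $A$ other than row $i$. Thus $(A'A^{-1})_{ui}=0$, and $A'A^{-1}$ is diagonal. Both $A$ and $A'$ have unit diagonal, so $A'=A$. Finally, $\Psi=A\Sigma_0A^\top$. ∎

### S3 Proof of Proposition 3.3

Write $\operatorname{rms}_k$ for the root mean square over $k=1,\dots,K$. The overlap condition gives $\operatorname{rms}_k|z_{I_k}|\le\sqrt p\,|z|$ for every vector $z$.

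Use the notation of Fact 2. Since $T\Phi T^\top\preceq\Sigma_k$ and $\Phi\succeq L^{-1}\mathrm{Id}$, we have $\|T\|\le L$. The rows of $AT$ outside $I_k$ vanish, so

$$|T^\top y|=|(AT)^\top A^{-\top}y|\le L^2\,|(A^{-\top}y)_{I_k}| .$$

By (7), $|(\Sigma_k-\Sigma_0)y|\le3L^2|T^\top y|+L|(\Sigma_0y)_{I_k}|$. Therefore

$$\operatorname{rms}_k|(\Sigma_k-\Sigma_0)y|\le4L^5\sqrt p\,|y| .$$

This bound passes to the submatrices indexed by $W$. From now on all matrices are indexed by $W$.

The eigenvalues of $\hat\Omega_k$ and $\bar\Omega$ lie in $[1/(2L),2L]$, and $\|\hat\Omega_k-\Omega_k\|_F\le2L^2\xi$. Also $\Omega_k-\Omega_0=\Omega_k(\Sigma_0-\Sigma_k)\Omega_0$. A mean minimizes the mean squared deviation, so

$$\operatorname{rms}_k|(\hat\Omega_k-\bar\Omega)z|\le\operatorname{rms}_k|(\hat\Omega_k-\Omega_0)z|\le(4L^7\sqrt p+2L^2\xi)|z| .$$

Put $G_k=\hat\Omega_k\bar\Omega^{-1}$, so that $\|G_k\|\le4L^2$. For symmetric $Z$,

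$$G_kZG_k^\top-Z=(G_k-\mathrm{Id})ZG_k^\top+Z(G_k-\mathrm{Id})^\top$$

has Frobenius norm at most $5L^2\|(G_k-\mathrm{Id})Z\|_F$. Applying the previous bound to the columns of $\bar\Omega^{-1}Z$ gives

$$\operatorname{rms}_k\|G_kZG_k^\top-Z\|_F\le(40L^{10}\sqrt p+20L^5\xi)\|Z\|_F\le\tfrac14\|Z\|_F. \tag{8}$$

Let $Z_m=\bar\Omega(\Gamma_m-\Sigma_0)\bar\Omega$. Write $\hat N_k(\Sigma_0)=N_k+E_k$, where $\|E_k\|_F\le2L^2\xi(3L^2+1)\le8L^4\xi$. Iteration (3) becomes

$$Z_{m+1}=-\operatorname{med}_k\{G_kZ_mG_k^\top-Z_m+E_k+N_k\}.$$

Fix an entry $(u,v)$, and let $x_k$ be that entry of $G_kZ_mG_k^\top-Z_m+E_k$. By Proposition 3.1(i), $N_{k,uv}\neq0$ for at most $2pK\le K/4$ indices $k$. At least $K/2$ of the numbers $x_k+N_{k,uv}$ are at least as large as their median in absolute value. For at least $K/4$ of these, $N_{k,uv}=0$. Hence the squared median is at most $4K^{-1}\sum_kx_k^2$.

Summing over the entries and using (8),

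$$\|Z_{m+1}\|_F\le\tfrac12\|Z_m\|_F+16L^4\xi .$$

The result follows from $\|Z_0\|_F\le4L^3|W|^{1/2}$ and $\|\Gamma_m-\Sigma_0\|_F\le4L^2\|Z_m\|_F$. ∎

### S4 Two lemmas on the first batches

Assume (A1) and (A2). In particular, all intervention variances lie in $[1/L,L]$.

We use one standard concentration bound (Vershynin, 2018, Theorem 4.6.1). If $\hat\Sigma$ is the sample covariance of $n$ i.i.d. $\mathcal N_m(0,\Sigma)$ vectors, $t\ge0$ and $n\ge m+t$, then with probability at least $1-2e^{-t}$,

$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}\|\le C\sqrt{(m+t)/n}. \tag{9}$$

**Lemma S1.** *With probability at least $1-2\beta/5$, for every $k$, we have $I_k\subseteq W_k$ and the smallest eigenvalue of $\Sigma_{k,W_kW_k}$ is at least $1/(32sL)$.*

*Proof.* Fix $k$ and its comparison dataset $l$, and let $\Delta=\Sigma_k-\Sigma_l$. By Fact 2, there is a space $\mathcal U$ of dimension $d\le4s$ that contains the range of $\Delta$ and the columns of $T$. It does not depend on the intervention variances.

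*The population program is feasible for targets.* Fix $j\in I_k$ and all variances except $\phi=\phi_j^{(k)}$. With $a=T_{\cdot j}$, we have $\Delta=\Delta^\circ+\phi\,aa^\top$ and $\Sigma_ke_j=\phi a$. Neither $\Delta^\circ$ nor $a$ depends on $\phi$.

Take a $q\times d$ basis matrix of $\mathcal U$, and a set $J$ of $d$ rows that maximizes the absolute determinant. By Cramer's rule, there is a matrix $Y$ with entries in $[-1,1]$ such that $x=Yx_J$ for all $x\in\mathcal U$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). In particular, $a_J\ne0$.

The next computation is the spectral averaging argument for rank-one perturbations (Simon and Wolff, 1986). Let $\eta=\theta/\Lambda$, and define

$$w(\phi)=(\Delta_{JJ}-\mathrm i\eta\,\mathrm{Id})^{-1}a_J,\qquad f(\phi)=a_J^\top w(\phi),\qquad\phi\in\mathbb R .$$

Since $\Delta_{JJ}$ is real and symmetric, $\operatorname{Im}f(\phi)=\eta|w(\phi)|^2>0$. The Sherman–Morrison formula gives $f(\phi)=1/\{\phi+1/f(0)\}$. Its imaginary part is $\pi$ times a Cauchy density, so

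$$\int_{\mathbb R}|w(\phi)|^2\,d\phi=\pi/\eta .$$

Outside a set of $\phi$ of Lebesgue measure at most $\alpha$, we therefore have $|w|^2\le\pi/(\eta\alpha)$.

For such a $\phi\le L$, let $y$ equal $\phi\operatorname{Re}w$ on $J$ and zero elsewhere. Then $\Delta y-\phi a=-\phi\eta\,Y\operatorname{Im}w$. The choice of constants gives $L\sqrt{4s}\,\sqrt{\pi/(\eta\alpha)}=\Lambda$, and so

$$|y|_1\le\Lambda,\qquad|\Delta y-\Sigma_ke_j|_\infty\le\eta\Lambda=\theta. \tag{10}$$

By (A1), such a $y$ exists for all $k$ and $j\in I_k$, except with probability at most $KsL\alpha=\beta/5$.

*Sampling error.* Put $\xi_1=\theta/(2\Lambda+1)$. Apply (9) to all sets of at most $8s$ nodes in all datasets. If $C_1$ is large enough, then with probability at least $1-\beta/5$:

- every entry of every sample covariance has error at most $\xi_1$;
- $x^\top\hat\Sigma_kx\ge\frac12x^\top\Sigma_kx$ for all $k$ and all $x$ with at most $8s$ nonzero entries.

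Work on these events. By (10), every target is a candidate. For every candidate $u$, the vector $\hat\Sigma_ke_u$ is within $3\theta$ of $\mathcal U$ in the maximum norm.

*Step 2 stops early.* Suppose that $8s$ nodes are selected, and let $P$ be their sample covariance. Its determinant is the product of the successive residual variances, so $\det P\ge(2L)^{-8s}$.

On the other hand, $P$ is entrywise within $3\theta$ of a matrix of rank at most $4s$. Its $4s$ smallest eigenvalues are thus at most $24s\theta$. Its trace is at most $16sL$, so the product of its $4s$ largest eigenvalues is at most $(4L)^{4s}$. Hence

$$\det P\le(96sL\theta)^{4s}=(0.24/L^2)^{4s}<(2L)^{-8s},$$

a contradiction. So Step 2 stops because no candidate qualifies.

*Targets are retained.* If $j\in I_k$ and $x_j=1$, then $x^\top\Sigma_kx\ge1/(\Sigma_k^{-1})_{jj}\ge1/L$. The sample residual variance of $X_j$, given fewer than $8s$ other nodes, is therefore at least $1/(2L)$. Thus $j$ is selected and belongs to $W_k$.

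Finally, the diagonal entries of $(\hat\Sigma_{k,W_kW_k})^{-1}$ are at most $2L$ by construction. The trace of this inverse is at most $16sL$, so the smallest eigenvalue of $\hat\Sigma_{k,W_kW_k}$ is at least $1/(16sL)$. Since $8s\xi_1\le1/(32sL)$, the eigenvalue bound follows. ∎

Let $\mathcal F$ be the $\sigma$-field generated by the errors $\varepsilon$ and the intervention variables $U$ of all first batches. The sets $W_k$ are $\mathcal F$-measurable.

**Lemma S2.** *Given $\mathcal F$, the variables $t_j^{(k)}=1/\phi_j^{(k)}$ are independent. With probability at least $1-\beta/5$, all their conditional densities are bounded by*

$$D=5KsL^4\sqrt{n_1}/\beta .$$

*Proof.* The prior and the likelihood both factorize over the pairs $(k,j)$, which gives independence.

Fix one pair, and let $x=\log\phi_j^{(k)}$. Its prior density is at most $L^2$ and is supported on $|x|\le\log L$. Let $\tau$ be the logarithm of the sum of squares of the $n_1$ values of $U_j$. This statistic is sufficient for $x$, and $\tau-x$ has the law of $\log\chi^2_{n_1}$.

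The density $h$ of that law is unimodal. With $m=n_1/2$, its maximum is $m^me^{-m}$ divided by the gamma function at $m$. By Stirling's lower bound, this is at most $\sqrt{m/(2\pi)}\le\sqrt{n_1}/2$.

Let $g$ be the marginal density of $\tau$. The conditional density of $x$ is at most $L^2\sup_{|x|\le\log L}h(\tau-x)/g(\tau)$. By unimodality, the expectation of this bound is at most

$$L^2\int\sup_{|x|\le\log L}h(\tau-x)\,d\tau=L^2(1+2\log L\cdot\max h)\le L^3\sqrt{n_1}.$$

Passing to $t=e^{-x}\ge1/L$ multiplies the density by at most $L$. Markov's inequality and a union bound over at most $Ks$ pairs complete the proof. ∎

### S5 Proof of Theorem 4.1

In cases (a) and (c), take $\delta=\beta/(20KsL^2D)$. In case (b), define $\delta$ by

$$8D\sqrt{L\delta}\,(9K^2s)^{2K}=\beta/(10Ks). \tag{11}$$

Then $1/\delta\le Q^C\sqrt{\log q}$ in cases (a) and (c), and $1/\delta\le Q^{CK}\log q$ in case (b). Put $\xi=\delta/Q^{C_2}$, for a large absolute constant $C_2$.

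Condition on $\mathcal F$ and on the intervention variances. The set $W$ is then fixed and has at most $8Ks$ elements. Each second-batch covariance on $W$ has mean squared Frobenius error at most $2L^2|W|^2/(n-n_1)$. By Markov's inequality, all these errors are at most $\xi$ with probability at least $1-\beta/5$, provided that $n-n_1\ge Q^C/\xi^2$. The stated sample sizes ensure this. Call this event $\mathcal G$.

The events of Lemmas S1 and S2 and the event $\mathcal G$ fail with total probability at most $4\beta/5$. It remains to show that, on these events, Step 3 errs with probability at most $\beta/5$. Whenever we condition on $\mathcal F$ below, we work on the $\mathcal F$-measurable event that $I_k\subseteq W_k$ for all $k$ and that the density bound $D$ holds.

**Cases (a) and (c).** Write $N_k$ for the transfer matrix on $W_k$ in case (a), and on $W$ in case (c). Let $j\in I_k$ and $t=t_j^{(k)}$. By Proposition 3.1(ii),

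$$N_{k,jj}=t\,(\Sigma_{0,jj}\,t-b),$$

where $b$ is $\mathcal F$-measurable. Both $t$ and $\Sigma_{0,jj}$ are at least $1/L$. So $|N_{k,jj}|\le2\delta$ confines $t$ to an interval of length $4L^2\delta$. The conditional probability that this happens for some target is at most $4KsL^2D\delta=\beta/5$.

Otherwise $|N_{k,jj}|>2\delta$ at all targets, while $N_{k,jj}=0$ at all non-targets. It suffices that the estimates be accurate to $\delta$ on $\mathcal G$. In case (a), this follows from Lemma S1 and Fact 3 with $\mu=32sL$. In case (c), it follows from Proposition 3.3 and Fact 3 with $\mu=L$.

**Case (b): the true family is accepted.** All covariances are now restricted to $W$. Let $O=V\setminus W$ and

$$\tilde A=A_{WW}-A_{WO}A_{OO}^{-1}A_{OW}=\{(A^{-1})_{WW}\}^{-1}.$$

By (A3), $\|\tilde A\|\le2L^3$ and $\|\tilde A^{-1}\|\le L$. Write $\tilde a_u^\top$ for the rows of $\tilde A$, and put $S_l=W\setminus I_l$.

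No node of $O$ is a target. For $u\in S_l$, we thus have $\tilde a_u^\top X_W=\varepsilon_u-A_{uO}A_{OO}^{-1}\varepsilon_O$ in population $l$, and this is uncorrelated with $X_{I_l}$. Hence $y_u=\Sigma_l\tilde a_u$ is supported on $S_l$, and $|y_u|\le2L^4$.

Fix $k$. For symmetric $H$, let $\mathcal T(H)$ be the list of blocks $(\Omega_lH\Omega_l)_{S_lS_l}$ for $l\ne k$, equipped with the Frobenius norm. By redundancy, any two nodes $u,v\in W$ lie in a common $S_l$ with $l\neq k$. For that $l$,

$$|\tilde a_u^\top H\tilde a_v|=|y_u^\top\Omega_lH\Omega_l\,y_v|\le4L^8\|\mathcal T(H)\|_F .$$

It follows that $\|H\|_F\le4L^{10}|W|\,\|\mathcal T(H)\|_F$.

On $\mathcal G$, the empirical operator $\hat{\mathcal T}$ is within $Q^C\xi$ of $\mathcal T$. It therefore satisfies the same inequality with twice the constant. By Proposition 3.1(i) and Fact 3, the square root of criterion (5) for the true family is at most $Q^C\xi$ at $\Gamma=\Sigma_0$. The same then holds at the minimizer. Subtracting the two residuals gives $\|\hat{\mathcal T}(\Gamma^{(k)}-\Sigma_0)\|_F\le2Q^C\xi$. Hence $\|\Gamma^{(k)}-\Sigma_0\|_F\le Q^{C}\xi$, with a larger $C$.

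For $C_2$ large enough, Fact 3 and Proposition 3.1(i) now show that $\mathcal I$ is accepted.

**Case (b): no competitor is accepted.** Let $\mathcal I'\ne\mathcal I$ have total size at most that of $\mathcal I$. It omits at least one true target. Choose $k$ so that $J=I_k\setminus I_k'$ is as large as possible.

If $\mathcal G$ holds and $\mathcal I'$ is accepted, then Fact 3 gives

$$\Gamma^{(k)}_{jj}\ge1/(2L)\quad\text{and}\quad|N_k^W(\Gamma^{(k)})_{jj}|\le2\delta\qquad\text{for all }j\in J. \tag{12}$$

Condition on $\mathcal F$, and on the variances and second batches of all datasets other than $k$. This fixes $\Gamma^{(k)}$. The variables $t_j^{(k)}$, $j\in J$, remain independent with densities at most $D$.

By Fact 1, the $j$th condition in (12) bounds a fixed quadratic polynomial in $t_j^{(k)}$ alone, with leading coefficient at least $1/(2L)$. It forces $t_j^{(k)}$ to lie within $2\sqrt{L\delta}$ of one of the two complex roots. So (12) has conditional probability at most $(8D\sqrt{L\delta})^{|J|}$.

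The family $\mathcal I'$ omits at most $K|J|$ true memberships, and it adds no more than it omits. It therefore differs from $\mathcal I$ in at most $2K|J|$ of the $K|W|\le8K^2s$ membership indicators. For given $k$ and $J$, there are at most $(9K^2s)^{2K|J|}$ such families.

By (11), the probability that some competitor satisfies (12) is at most

$$\sum_{k=1}^K\ \sum_{\emptyset\ne J\subseteq I_k}\Big(\frac\beta{10Ks}\Big)^{|J|}\le K\Big\{\Big(1+\frac\beta{10Ks}\Big)^s-1\Big\}\le\frac\beta5 .$$

Otherwise $\mathcal I$ is the unique accepted family of smallest total size.

**Running time.** Step 1 consists of $Kq$ linear programs. Apart from the enumeration in version (b), the rest is linear algebra and medians, repeated polynomially many times. ∎

### S6 Proof of Proposition 4.2

Let $\Delta=\Sigma_1-\Sigma_0$. A target $j$ satisfies $|\log(\Sigma_{0,jj}/\Sigma_{1,jj})|\ge2\gamma$, so $|\Delta_{jj}|\ge2\gamma/L$. By (9), with probability at least $1-\beta/2$, all diagonal entries of $\Delta$ are estimated to within $\gamma/(2L)$. Then $W\supseteq I_1$, and $|\Delta_{uu}|\ge\gamma/(2L)$ for all $u\in W$.

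By Fact 2, $\Delta$ has rank at most $2s$, and $\|\Delta\|\le L$. The sum $\sum_u|\Delta_{uu}|$ is at most the nuclear norm of $\Delta$, which is at most $2sL$. Hence $|W|\le4sL^2/\gamma$.

By Proposition 3.1, $N^W_{1,jj}$ is zero at non-targets and has absolute value at least $2\gamma/L^2$ at targets. Apply (9) to the second half of the data, conditionally on $W$, and then apply Fact 3. With probability at least $1-\beta/2$,

$$\|\hat N_1^W-N_1^W\|\le CL^5\sqrt{\{|W|+\log(8/\beta)\}/n}<\gamma/L^2 .$$

The threshold then separates the targets from the other nodes. ∎

### S7 Proof of Proposition 4.3

Let $m=q-2$, $Y\sim\mathcal N_m(0,\mathrm{Id})$, $u\in\{\pm m^{-1/2}\}^m$ and $Z=u^\top Y$. On the nodes $(X_1,X_2,Y)$, consider the DAG model

$$X_1=Z/2+\varepsilon_1,\qquad X_2=X_1/2+Z/2+\varepsilon_2,$$

with independent errors of variances $13/12$ and $1/2$. The target is node 1, with $\phi_1=1$. The class consists of these models and of their mirror images, obtained by exchanging nodes 1 and 2.

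After a rotation of $Y$, each covariance is a fixed $3\times3$ block together with an identity block. Moreover $\|B\|\le1$, and every principal submatrix of $B$ has zero cube. So (A3) holds with an absolute constant. We have $(\Sigma_1^{-1}X)_1=X_1-\varepsilon_2$, which gives $N^V_{1,11}=4/3-1=1/3$.

Before and after the intervention, the covariance of $(X_1,X_2)$ is

$$\begin{pmatrix}4/3&11/12\\11/12&4/3\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$

Let $P_*$ be the law of the data when $(X_1,X_2)$ has these covariances and is independent of $Y$. It is invariant under the exchange of nodes 1 and 2.

Consider one observation. Let $\varrho$ be the multiple correlation of $Z$ with $(X_1,X_2)$, and let $G$ be the standardized best linear predictor of $Z$. Direct calculation gives $\varrho^2=19/45$ before the intervention and $\varrho^2=1/3$ after it. Both values are below $1/2$.

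By Mehler's formula, the likelihood ratio with respect to $P_*$ is

$$\ell_u=\sum_{a\ge0}\varrho^a\,h_a(G)\,h_a(u^\top Y),$$

where the $h_a$ are the orthonormal Hermite polynomials. Therefore

$$E_*(\ell_u\ell_{u'})=(1-\varrho^2u^\top u')^{-1}\le\exp|u^\top u'| .$$

Let $\bar P$ be the law of all $2n$ observations, averaged over a uniform $u$. For independent uniform $u$ and $u'$,

$$\chi^2(\bar P,P_*)\le E\exp(2n|u^\top u'|)-1\le\{4n^2E(u^\top u')^2\}^{1/2}\{E\exp(4n|u^\top u'|)\}^{1/2}.$$

The inner product $u^\top u'$ is a mean of $m$ independent signs. The right side is thus at most $(2n/\sqrt m)\{2\exp(8n^2/m)\}^{1/2}$, which tends to zero when $n=o(\sqrt q)$.

So $\bar P$ and its mirror image both approach $P_*$ in total variation. Their targets differ, and the sum of the two error probabilities of any estimator is therefore at least $1-o(1)$. ∎
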